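# Bias from Time-Varying Heterogeneity in Distributed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-passive sensing networks use integral action to track a weighted average of their inputs. We ask whether they are correct on average over time when the weights vary. The graph is fixed, connected and undirected, the inputs lie in $[-1,1]$, and the total weight lies in $[\phi,W]$ with $\phi>0$. Without integrator leakage, the long-run bias is at most $\frac12\sqrt{WV}+\sqrt{W/\phi-1}$ for all gains, where $V$ is the maximum resistance variance of the graph. This bound is asymptotically attained on rings: for $n$ agents, no leakage and any fixed gains, the worst-case bias is $(1+o(1))\sqrt{Wn/48}$. Two slowly moving constant inputs $\pm1$ produce this bias, although their weighted average is zero at every instant. Letting the gains depend on $n$ leaves at least a fraction $\sqrt6/\pi-o(1)$ of it. With leakage, we determine the order of the worst-case bias in the gains on every fixed graph with constant total weight. This gives a necessary and sufficient tuning rule.

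## I. Introduction

Dynamic consensus algorithms allow agents to track an average of time-varying signals through local communication. Integral action is a standard way to make them exact for constant signals [1], [2]. The active-passive approach [3] extends this idea to networks in which only some agents sense an input. Peterson, Yucelen, Chowdhary and Kannan [4] further attach a time-varying weight, the value of information, to each measurement. Later work covers changing agent roles with reduced communication [5] and uncertain information exchange [6].

The guarantees in [4]–[6] are ultimate bounds that involve the derivatives of the weights and require a leak in the integrator. They do not say whether the remaining error is a fluctuation, which a user can remove by averaging over time, or a persistent offset. For constant weights and no leakage there is no offset, even when the inputs vary. Time-varying weights, however, multiply the states, and this product can turn an oscillation into an offset. The general principle is familiar from ratchets in physics [7].

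Limits to the scalability of consensus and of distributed integral control are known for time-invariant networks driven by noise [8], [9]. Those results concern variance. We use Fourier analysis on rings as in [8], but our subject is the mean error of a noise-free network. We know of no earlier estimate of its worst case.

In this paper, we ask how large a bias the weights can create, and we give three results.

1. On every connected undirected graph, the bias is bounded in terms of effective resistance and leakage. No bound on the rate of change of the weights is needed (Theorem 1).
2. On large rings with fixed gains and sufficiently small leakage, this bound is attained, including its constant (Theorem 2). Every agent then spends all but a vanishing fraction of the time above every input.
3. On every fixed graph with constant total weight, a single expression in the gains gives the order of the worst-case bias (Theorem 3). This also corrects an estimate in [4].

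The main point is the second result. An algorithm that is exact for every frozen choice of weights can have a bias of order $\sqrt n$ when the weights change at a rate $o(1/n)$.

## II. Mathematical Preliminaries

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes. Its Laplacian $L$ has pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\lambda_2$. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\mathrm i$ for the imaginary unit.

The effective resistances are $R_{jl}=(e_j-e_l)^{\mathrm T}L^\dagger(e_j-e_l)$. Define

$$
R=\max_{j,l}R_{jl},\qquad V=\max_p\frac12\sum_{j,l}p_jp_lR_{jl},\qquad Q=\max_{j,l}\|L^\dagger(e_j-e_l)\|^2,
$$

where $p$ ranges over probability vectors. The quantity $V$ is the maximum resistance variance studied in [10].

**Lemma 1.** For every probability vector $p$ and every $x\in\mathbb R^n$,

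$$
\sum_jp_j(e_j-p)^{\mathrm T}L^\dagger(e_j-p)\le V, \tag{1}
$$

$$
(x_j-p^{\mathrm T}x)^2\le\min\{R\,x^{\mathrm T}Lx,\ Q\|Lx\|^2\}. \tag{2}
$$

On the ring $\mathcal C_n$, we have $R\le n/4$, $V=(n^2-1)/(12n)$ and $Q\le n^3/64$.

*Proof.* The left side of (1) and $\frac12\sum p_jp_lR_{jl}$ both equal $\sum_jp_jL^\dagger_{jj}-p^{\mathrm T}L^\dagger p$. For (2), apply Cauchy–Schwarz to $x_j-x_l=(e_j-e_l)^{\mathrm T}L^\dagger Lx$ and average over $l$.

On the ring, nodes at distance $r$ have resistance $r(n-r)/n$. The diagonal of $L^\dagger$ is constant, so the uniform vector attains $V$, and summing the resistances gives its value. Finally, $Q\le R/\lambda_2$ and $\lambda_2=4\sin^2(\pi/n)\ge16/n^2$. ∎

For a bounded signal $f$, let $\langle f\rangle$ be the limit of $\frac1T\int_0^Tf\,dt$ along a sequence $T\to\infty$ for which all the averages in the argument converge. Every sequence has such a subsequence, so our bounds also hold for upper and lower limits. The derivative of a bounded absolutely continuous signal has average zero.

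## III. Overview of Active-Passive Distributed Sensing

The algorithm of [4] is

$$
\dot x=-\alpha Lx+L\xi+\alpha u,\qquad \dot\xi=-\gamma(Lx+\sigma\xi), \tag{3}
$$

$$
u_j=\sum_hw_{jh}(t)\bigl(c_h(t)-x_j\bigr). \tag{4}
$$

Here $x_j$ is the estimate of agent $j$, and $\xi_j$ is its integral state. The $c_h$ are finitely many inputs, and $w_{jh}\ge0$ is the weight that agent $j$ gives to input $h$. The gains are $\alpha,\gamma>0$, and $\sigma\ge0$ is the leakage. An agent is active when one of its weights is positive.

Put $K=\operatorname{diag}(\sum_hw_{jh})$ and

$$
\omega(t)=\sum_{j,h}w_{jh}(t),\qquad p(t)=\frac{K(t)\mathbf 1}{\omega(t)},\qquad \epsilon(t)=\frac1{\omega(t)}\sum_{j,h}w_{jh}(t)c_h(t).
$$

The agents aim to track $\epsilon$. If $\sigma=0$ and the weights and inputs are constant, every $x_j$ converges to $\epsilon$ [4, Corollary 3].

The component of $\xi$ along $\mathbf 1$ does not affect $x$. Let $\eta$ be the projection of $\xi/\alpha$ onto $\mathbf 1^\perp$, and use $\alpha t$ as the time variable. Then

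$$
\dot x=-Lx+L\eta+u,\qquad \dot\eta=-gLx-\ell\eta,\qquad g=\frac\gamma{\alpha^2},\quad \ell=\frac{\gamma\sigma}\alpha. \tag{5}
$$

Note that $\ell/g=\alpha\sigma$. Long-run averages are unchanged by this rescaling, and all proofs use (5).

On an eigenvector of $L$ with eigenvalue $\lambda>0$, system (5) with $u$ regarded as an external signal is exponentially stable. Its transfer function from $u$ to $x$ is $1/Y_\lambda$, where

$$
Y_\lambda(s)=s+\lambda+\frac{g\lambda^2}{s+\ell}. \tag{6}
$$

## IV. Bias from Time-Varying Heterogeneity

### A. Problem Setup

Fix $0<\phi\le W$.

**Definition 1.** Weights and inputs are *admissible* if they are measurable and satisfy $|c_h(t)|\le1$ and $\phi\le\omega(t)\le W$ for all $t$.

**Definition 2.** The *worst-case bias* is

$$
\mathsf b=\sup\ \max_j\ \limsup_{T\to\infty}\left|\frac1T\int_0^T\bigl(x_j(t)-\epsilon(t)\bigr)\,dt\right|,
$$

where the supremum is over admissible weights and inputs.

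Inputs in any other bounded interval reduce to this case by translation and scaling. No agent is required to stay active. The case $\phi=W$ describes a fixed total weight that is handed from one agent to another.

### B. Performance Guarantees and Limits

We start with an energy balance. It uses the Lyapunov function of [4] together with a standard cross term.

**Lemma 2.** Let $\phi\le\omega(t)\le W$. With zero inputs, the system (4), (5) is exponentially stable, uniformly over the weights. For bounded measurable inputs $c_{jh}$, which may depend on the agent, define

$$
S=\Bigl\langle\sum_{j,h} w_{jh}c_{jh}^2\Bigr\rangle,\qquad D=\langle x^{\mathrm T}Lx\rangle,\qquad E=\alpha\sigma\langle\|\eta\|^2\rangle .
$$

Then

$$
D+E\le\frac S4,\qquad \Bigl\langle\sum_{j,h} w_{jh}(c_{jh}-x_j)^2\Bigr\rangle\le S,\qquad \langle x_j^2\rangle\le\Bigl(\frac1\phi+R\Bigr)S. \tag{7}
$$

*Proof.* Since $(p^{\mathrm T}x)^2\le x^{\mathrm T}Kx/\phi$, inequality (2) and Cauchy–Schwarz give

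$$
x_j^2\le(1/\phi+R)\,x^{\mathrm T}(L+K)x. \tag{8}
$$

The function $F=\frac12(\|x\|^2+\|\eta\|^2/g)$ satisfies

$$
\dot F=-x^{\mathrm T}Lx-\alpha\sigma\|\eta\|^2+x^{\mathrm T}u. \tag{9}
$$

With zero inputs, $u=-Kx$, so $\dot F\le-c\|x\|^2$ by (8). In the same case,

$$
\frac d{dt}\,x^{\mathrm T}L^\dagger\eta=\|\eta\|^2-x^{\mathrm T}(L+K+\ell I)L^\dagger\eta-g\,x^{\mathrm T}L^\dagger Lx\ge\tfrac12\|\eta\|^2-C\|x\|^2 .
$$

The positive constants $c,C$ are uniform over the weights. For small $\tau>0$, the function $F-\tau x^{\mathrm T}L^\dagger\eta$ is therefore a strict quadratic Lyapunov function. This proves stability. In particular, bounded inputs give bounded states, and initial conditions do not affect averages.

Averaging (9) yields $D+E=\langle\sum w_{jh}x_j(c_{jh}-x_j)\rangle$. The first bound in (7) follows from $x(c-x)\le c^2/4$. Expanding $c^2=((c-x)+x)^2$ gives

$$
S=\Bigl\langle\sum_{j,h} w_{jh}(c_{jh}-x_j)^2\Bigr\rangle+2(D+E)+\langle x^{\mathrm T}Kx\rangle .
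$$

This proves the second bound and, with (8), the third. ∎

**Theorem 1.** Consider (3), (4) on a connected undirected graph. For all $\alpha,\gamma>0$ and $\sigma\ge0$,

$$
\mathsf b\le\frac12\sqrt{W(V+\alpha\sigma Q)}+\sqrt{\frac W\phi-1}. \tag{10}
$$

*Proof.* Admissibility gives $S\le W$. Put $\bar p=\langle p\rangle$ and $y=\epsilon-p^{\mathrm T}x$. Then

$$
\langle x_j-\epsilon\rangle=(e_j-\bar p)^{\mathrm T}\langle x\rangle-\langle(p-\bar p)^{\mathrm T}x\rangle-\langle y\rangle. \tag{11}
$$

Averaging the equation for $\eta$ gives $L\langle x\rangle=-\alpha\sigma\langle\eta\rangle$, so $\|L\langle x\rangle\|^2\le\alpha\sigma E$. By (2), the first term of (11) has magnitude at most $\sqrt{\alpha\sigma QE}$.

For the second term, convexity and (1) give

$$
\bigl\langle(p-\bar p)^{\mathrm T}L^\dagger(p-\bar p)\bigr\rangle\le\sum_l\bar p_l(e_l-\bar p)^{\mathrm T}L^\dagger(e_l-\bar p)\le V.
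$$

Since $p-\bar p\perp\mathbf 1$, Cauchy–Schwarz bounds that term by $\sqrt{VD}$. By (7), the first two terms together have magnitude at most

$$
\sqrt{(V+\alpha\sigma Q)(D+E)}\le\tfrac12\sqrt{W(V+\alpha\sigma Q)} .
$$

Finally, $\frac d{dt}\mathbf 1^{\mathrm T}x=\omega y$, so $\langle\omega y\rangle=0$. Also $\omega y^2\le\sum w_{jh}(c_h-x_j)^2$. Hence

$$
\langle y\rangle^2=\bigl\langle(1-\omega/W)y\bigr\rangle^2\le\Bigl\langle\frac{(1-\omega/W)^2}\omega\Bigr\rangle\langle\omega y^2\rangle\le\Bigl(\frac1\phi-\frac1W\Bigr)W.\qquad∎
$$

We next show that (10) is asymptotically attained. Let $H(\theta)=\max\{0,\,1-n\operatorname{dist}(\theta,\mathbb Z)\}$. On the ring $\mathcal C_n$, for a speed $\nu>0$ and a half-separation $d>0$, take

$$
c_1=1,\quad c_2=-1,\quad w_{j1}=\tfrac W2H(\theta_j-d),\quad w_{j2}=\tfrac W2H(\theta_j+d),\quad \theta_j(t)=\frac jn-\frac{\nu t}{n^2}. \tag{12}
$$

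The two inputs travel around the ring, and each is shared between its two nearest agents. The translates of $H$ by multiples of $1/n$ sum to one, so $\omega\equiv W$ and $\epsilon\equiv0$.

**Theorem 2.** Consider (3), (4) on $\mathcal C_n$ as $n\to\infty$, with $\phi$ and $W$ fixed. Let $\alpha,\gamma,\sigma$ depend on $n$ in any way such that

$$
n^2\sigma\,(\alpha+\gamma/\alpha)\to0, \tag{13}
$$

which holds in particular if $\sigma=0$. Put $b_n=\sqrt{Wn/48}$.

(a) The worst-case bias satisfies $(\sqrt6/\pi-o(1))\,b_n\le\mathsf b\le(1+o(1))\,b_n$.

(b) If also $\gamma/\alpha^2=o(n)$, then $\mathsf b=(1+o(1))\,b_n$.

Both lower bounds are achieved by data of the form (12). For the data used in (b), with $\{\cdot\}$ denoting the fractional part,

$$
\max_j\Bigl\langle\bigl(x_j-6b_n\{\theta_j\}(1-\{\theta_j\})\bigr)^2\Bigr\rangle=o(n). \tag{14}
$$

The proof requires the response of the ring to travelling waves. For an integer $k\ge1$, write

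$$
q=2\pi k,\qquad \rho_k=\Bigl(\frac{\sin(\pi k/n)}{\pi k/n}\Bigr)^2,\qquad \hat\ell=n^2\ell .
$$

On the wave $e^{\mathrm iq\theta_j(t)}$, the Laplacian acts as multiplication by $q^2\rho_k/n^2$, and $d/dt$ acts as multiplication by $-\mathrm iq\nu/n^2$. If $n\nmid k$, formula (6) shows that the gain from $u$ to $x$ is $n^2\Phi_k/\rho_k$, where

$$
\frac1{\Phi_k}=A_k+\mathrm iqP_k,\qquad
A_k=q^2+\frac{g\hat\ell q^4\rho_k}{\hat\ell^2+q^2\nu^2},\qquad
P_k=\frac{g\nu q^4\rho_k}{\hat\ell^2+q^2\nu^2}-\frac\nu{\rho_k}. \tag{15}
$$

Set $\Phi_k=0$ if $n\mid k$. In Lemma 3 and the proof of Theorem 2, $c$ and $C$ denote positive constants independent of $n$ and $k$.

**Lemma 3.** Assume (13) and one of the following:

- (A) $g=o(n)$. In this case put $\chi_k=1$ for all $k$.
- (B) $g\to\infty$. In this case put $\chi_1=1$ and $\chi_k=0$ for $k\ge2$.

Then there are positive $\nu$ and $\kappa$, depending on $n$, with $\kappa\to0$ and $\kappa^2n\to\infty$, that have the following properties.

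(i) For large $n$ and $1\le k\le n/2$, we have $|\Phi_k|\le C\kappa k^{-3}$ and $0\le\operatorname{Re}\Phi_k\le C\kappa^2k^{-4}$.

(ii) For fixed $k$, we have $\Phi_k/\kappa\to-\mathrm i\chi_kq^{-3}$ and $\operatorname{Re}\Phi_k/\kappa^2\to\chi_kq^{-4}$.

(iii) For large $n$, we have $\sum_{k>n/2}|\Phi_k|\le Cn^{-3/2}$.

*Proof.* In case (A), put $\zeta=1/n+n^2\alpha\sigma$. The hypotheses give $\zeta(1+g)\to0$. Choose

$$
\kappa=\Bigl(\frac\zeta{1+g}\Bigr)^{1/4},\qquad \nu=\kappa g .
$$

Then $\kappa^2(1+g)\to0$ and $\zeta/\kappa^2\to0$.

In case (B), choose $\kappa=\min\{g,n\}^{-1/4}$, and let $\nu$ be the positive root of

$$
\frac{4\pi^2\rho_1g}\nu-\frac\nu{\rho_1}=\frac{4\pi^2}\kappa .
$$

Since $1/\kappa=o(\sqrt g)$, we have $\nu\sim2\pi\sqrt g$ and $\kappa\nu\to\infty$.

In both cases $\kappa\to0$ and $\kappa^2n\to\infty$. Moreover, $\nu\le g$ and $\nu^2\le40g$ for large $n$, and $g\hat\ell/\nu^2\to0$. It follows that $\hat\ell/\nu\to0$. Uniformly over $k$ not divisible by $n$, (15) now gives

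$$
q^2\le A_k\le(1+o(1))q^2,\qquad P_k=\frac{gq^2\rho_k}\nu-\frac\nu{\rho_k}+o(1), \tag{16}
$$

where the last error is at most $g\hat\ell^2/\nu^3$ in magnitude.

Let $k\le n/2$, so that $\rho_k\ge4/\pi^2$. In case (A), (16) gives $\kappa P_k=q^2\rho_k+o(1)$ uniformly. In case (B), it gives $\kappa P_1\to4\pi^2$. For large $n$ and $2\le k\le n/2$, we have $k\rho_k\ge1.2$, so in case (B)

$$
P_k=\frac\nu{\rho_k}\Bigl((1+o(1))k^2\rho_k^2-1\Bigr)+o(1)\ge c\nu k^2 .
$$

These estimates, together with $\operatorname{Re}\Phi_k=A_k|\Phi_k|^2$, prove (i) and (ii).

For (iii), write $k=Nn+r$ with $N\ge1$ and $0<|r|\le n/2$. Put

$$
\mu=q^2\rho_k=4n^2\sin^2(\pi r/n)\ge16r^2 .
$$

If $\mu\ge13q$, then $P_k\ge(g/\nu)(\mu-40q^2/\mu)-1\ge\mu/2$. Otherwise $A_k\ge q\mu/13$. In either case,

$$
|\Phi_k|^{-1}\ge\max\{q^2,\,q\mu/13\}\ge c\,Nn\,(Nn+r^2).
$$

The sum of $|\Phi_k|$ over $r$ is thus at most $C(Nn)^{-3/2}$. Summing over $N$ proves (iii). ∎

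*Proof of Theorem 2.* Lemma 1 and (13) give $V+\alpha\sigma Q=n/12+o(n)$. The upper bound follows from Theorem 1.

For the lower bounds, assume case (A) or (B), and take $\nu,\kappa$ from Lemma 3. Use the data (12) with

$$
\Sigma=\sum_{k\ge1}\frac{\chi_k}{q^2},\qquad d=(2Wn\Sigma\kappa^2)^{-1/2}.
$$

Then $d\to0$. We have $\Sigma=1/24$ in case (A) and $\Sigma=1/(4\pi^2)$ in case (B).

*Step 1: prescribe the forcing.* The first inequality in (7) is an equality when each active agent holds half the value it senses. This is the matched-load condition of circuit theory. We therefore first solve (5) with

$$
u_j=\frac12\sum_hw_{jh}c_h=\frac Wn\sum_{k\ge1}\rho_k\sin(qd)\sin(q\theta_j). \tag{17}
$$

Here we used that the $k$th Fourier coefficient of $H$ is $\rho_k/n$. The series converges absolutely, and each of its terms is orthogonal to $\mathbf 1$. Since (5) is exponentially stable on $\mathbf 1^\perp\times\mathbf 1^\perp$, a periodic solution can be computed term by term. Its $x$-component is $Z(\theta_j)$, where

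$$
Z(\theta)=Wn\sum_{k\ge1}\sin(qd)\,\operatorname{Im}\bigl(\Phi_ke^{\mathrm iq\theta}\bigr). \tag{18}
$$

*Step 2: evaluate the solution near the inputs.* Let $Z_0$ be the part of (18) with $k\le n/2$. Lemma 3(iii) and (i) give

$$
\|Z-Z_0\|_\infty\le Cn^{-1/2},\qquad \|Z_0'\|_\infty\le Cn\kappa. \tag{19}
$$

Write $Z_0(\pm d)=\pm a-m$, where

$$
a=Wn\sum_{k\le n/2}\sin^2(qd)\operatorname{Re}\Phi_k,\qquad
m=-Wn\sum_{k\le n/2}\sin(qd)\cos(qd)\operatorname{Im}\Phi_k .
$$

After division by $Wnd^2\kappa^2$ and $Wnd\kappa$, respectively, the terms of these sums are bounded by $Ck^{-2}$. Dominated convergence and Lemma 3(ii) yield

$$
a\sim Wnd^2\kappa^2\Sigma=\frac12,\qquad m\sim Wnd\kappa\Sigma=\sqrt{\frac{Wn\Sigma}2}. \tag{20}
$$

Put $\hat x_j(t)=m+Z(\theta_j(t))$. Adding a constant does not affect (5), so $\hat x$ also solves (5) with the forcing (17).

If $w_{j1}>0$, then $\theta_j$ is within $1/n$ of $d$ modulo one. If $w_{j2}>0$, it is within $1/n$ of $-d$. By (19) and (20),

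$$
\hat x_j=\tfrac12c_h+\Delta_{jh}\quad\text{whenever }w_{jh}>0,\qquad \sup_{j,h,t}|\Delta_{jh}(t)|\to0 .
$$

Set $\Delta_{jh}=0$ where $w_{jh}=0$.

*Step 3: compare with the true solution.* The forcing (17) equals $\sum_hw_{jh}(c_h+\Delta_{jh}-\hat x_j)$. Thus $\hat x$ solves (4), (5) exactly for the inputs $c_h+\Delta_{jh}$. If $x$ is a solution for the data (12), then $\hat x-x$ is a solution for the inputs $\Delta_{jh}$. The third bound in (7) gives

$$
\langle(\hat x_j-x_j)^2\rangle\le\Bigl(\frac1W+\frac n4\Bigr)W\sup|\Delta|^2=o(n). \tag{21}
$$

Since $Z$ has mean zero, $\langle\hat x_j\rangle=m$. Hence, for every agent,

$$
\langle x_j-\epsilon\rangle=(1+o(1))\sqrt{Wn\Sigma/2}.
$$

This equals $(1+o(1))b_n$ in case (A), which proves (b). It equals $(\sqrt6/\pi+o(1))b_n$ in case (B). Every subsequence of the gains has a further subsequence along which $g$ is bounded or tends to infinity, so (a) follows.

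Finally, in case (A) the same dominated convergence argument gives, uniformly for $0\le\theta\le1$,

$$
\frac{m+Z(\theta)}m\to24\sum_{k\ge1}\frac{1-\cos q\theta}{q^2}=6\theta(1-\theta).
$$

Together with (21), this proves (14). ∎

**Remark 1.** By (14) and Chebyshev's inequality, each agent exceeds any fixed level for a fraction $1-o(1)$ of the time. For fixed $\alpha$ and $\gamma$, the weights that cause this change at a rate of at most $\alpha W\nu/(2n)=o(1/n)$ in the original time. Integral action is essential to the effect, because for $\dot x=-Lx+u$ the cube $[-1,1]^n$ is invariant.

**Remark 2.** In [4] the weights are differentiable, and one of them stays above a positive constant. Both conditions can be met here by smoothing (12) in time and taking a convex combination with the uniform weights $W/(2n)$. This preserves $\omega\equiv W$ and $\epsilon\equiv0$. For each $n$, the uniform stability in Lemma 2 lets us make the resulting change in bias arbitrarily small.

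We now determine which choices of leakage remove the bias. Define

$$
\Lambda=\lambda_2+\min\Bigl\{\frac{\gamma\sigma}\alpha,\ \frac{\lambda_2^2}{\alpha\sigma}\Bigr\},
$$

with $\Lambda=\lambda_2$ when $\sigma=0$.

**Theorem 3.** Consider (3), (4) on a connected undirected graph, and let $\phi=W$. For all $\alpha,\gamma>0$ and $\sigma\ge0$,

$$
\frac W{24n(W+n\Lambda)}\le\mathsf b\le\frac{5\sqrt2\,W}\Lambda. \tag{22}
$$

For a fixed graph and fixed $W$, the bias is therefore of order $1/\Lambda$. It tends to zero along a sequence of gains if and only if $\alpha\sigma\to0$ and $\gamma\sigma/\alpha\to\infty$.

*Proof.* *Upper bound.* For $\lambda\ge\lambda_2$, let $G_\lambda$ be the impulse response of

$$
\frac1{Y_\lambda(s)}=\frac{s+\ell}{s^2+a_1s+a_0},\qquad a_1=\lambda+\ell,\quad a_0=\ell\lambda+g\lambda^2 .
$$

If the poles are $-a_1/2\pm\mathrm i\beta$ with $\beta>0$, then

$$
G_\lambda(t)=e^{-a_1t/2}\Bigl(\cos\beta t+\frac{\ell-\lambda}2\,\frac{\sin\beta t}\beta\Bigr).
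$$

Thus $|G_\lambda(t)|\le e^{-a_1t/2}(1+a_1t/2)$, and $\|G_\lambda\|_{L^1}\le4/a_1$.

If the poles are $-s_1,-s_2$ with $0<s_1\le s_2$, then

$$
\frac1{Y_\lambda(s)}=\frac1{s+s_2}\Bigl(1+\frac{\ell-s_1}{s+s_1}\Bigr),
$$

so $\|G_\lambda\|_{L^1}\le2/s_2+\ell/a_0\le4/a_1+\ell/a_0$. Since $a_1\ge\Lambda$ and $\ell/a_0\le1/\Lambda$, in both cases

$$
\|G_\lambda\|_{L^1}\le5/\Lambda. \tag{23}
$$

Let $\tilde x$ be the projection of $x$ onto $\mathbf 1^\perp$. We have $\|u\|^2\le W\sum w_{jh}(c_h-x_j)^2$, so (7) gives $\langle\|u\|^2\rangle\le W^2$. Young's convolution inequality, applied to each eigenmode, gives $\langle\|\tilde x\|^2\rangle\le(5W/\Lambda)^2$.

Because $\omega$ is constant, $\langle\epsilon-p^{\mathrm T}x\rangle=0$. Therefore

$$
|\langle x_j-\epsilon\rangle|=|\langle(e_j-p)^{\mathrm T}\tilde x\rangle|\le5\sqrt2\,W/\Lambda .
$$

*Lower bound.* Let $\Omega=\sqrt{\max\{g\lambda_2^2-\ell^2,\,0\}}$. Substitution in (6) gives $Y_{\lambda_2}(\mathrm i\Omega)=\Lambda$. Choose $\psi$ with $L\psi=\lambda_2\psi$ and $\|\psi\|_\infty=1$. Put $f(t)=\psi\cos\Omega t$ and $w_0=W/n$, and take

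$$
c_1=1,\quad c_2=-1,\quad w_{j1}=\frac{w_0}2\Bigl(1+\frac56f_j\Bigr),\quad w_{j2}=\frac{w_0}2\Bigl(1-\frac16f_j\Bigr). \tag{24}
$$

Then $\omega\equiv W$ and $\epsilon\equiv0$. Also $K=w_0(I+\frac13\operatorname{diag}f)$ and $u=\frac12w_0f-Kx$.

The signal

$$
z=\frac{w_0}{2(w_0+\Lambda)}\,f
$$

is the $x$-component of a bounded solution of (5) with forcing $\frac12w_0f-w_0z$. Hence $v=x-z$ solves (5) with forcing $-Kv-(K-w_0I)z$. Averaging (9) for $v$ gives

$$
\tfrac23w_0\langle\|v\|^2\rangle\le\tfrac13w_0\langle\|v\|\,\|z\|\rangle ,
$$

so $\langle\|v\|^2\rangle\le\frac14\langle\|z\|^2\rangle$. Using Cauchy–Schwarz and $\langle\|f\|^2\rangle\ge\frac12$, we obtain

$$
\langle f^{\mathrm T}x\rangle\ge\frac12\langle f^{\mathrm T}z\rangle\ge\frac{w_0}{8(w_0+\Lambda)}.
$$

Finally, $0=\langle\mathbf 1^{\mathrm T}u\rangle=-w_0\langle\mathbf 1^{\mathrm T}x\rangle-\frac13w_0\langle f^{\mathrm T}x\rangle$. Thus

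$$
\frac1n\sum_j\langle x_j\rangle\le-\frac{w_0}{24n(w_0+\Lambda)},
$$

which proves (22). The last assertions follow because $\Lambda\ge\lambda_2$. ∎

**Remark 3.** For given $\alpha$ and $\gamma$, the leakage $\sigma=\lambda_2/\sqrt\gamma$ maximizes $\Lambda$ and gives $\Lambda=\lambda_2(1+\sqrt\gamma/\alpha)$. Making $\alpha^2/\gamma$ small, as recommended in [4], is thus necessary for a vanishing worst-case bias, but $\sigma$ must also be tuned.

In particular, estimate (36) in the arXiv version of [4] cannot hold for all gains. For constant data and fixed $\alpha,\sigma>0$, it predicts an error that vanishes as $\gamma\to\infty$. For $\gamma\ge\lambda_2^2/\sigma^2$, however, the data (24) are constant and independent of $\gamma$, as is the positive lower bound in (22). The boundedness theorem of [4] is unaffected.

**Remark 4.** The reduced-communication filter of [5] is restated in [6, Section III]. For single-integrator agents, with its grounding gains $k_0$ and $\beta_i$ set to zero, it takes the form

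$$
\dot x=-Lx+L^{1/2}\eta+u,\qquad \dot\eta=-gL^{1/2}x-\ell\eta .
$$

Theorems 1 and 3 hold for this filter with $Q$ replaced by $R$, and with $\lambda_2^2$ replaced by $\lambda_2$ in $\Lambda$. The proofs need three changes. The cross term in Lemma 2 uses $(L^{1/2})^\dagger$. The first term of (11) is bounded through $\|L^{1/2}\langle x\rangle\|^2\le\alpha\sigma E$. In (6) and the proof of Theorem 3, $g\lambda^2$ becomes $g\lambda$. We do not claim Theorem 2 for this filter.

### C. Special Case Corollaries

Condition (13) asks for small leakage. The first corollary shows that, when $\gamma/\alpha^2=o(n)$, modest accuracy for stationary inputs already forces this condition.

**Corollary 1.** Consider (3), (4) on $\mathcal C_n$, with $\phi,W$ fixed and $\gamma/\alpha^2=o(n)$. Suppose that the gains pass the following test for all large $n$: when two agents at distance $\lfloor n/2\rfloor$ sense $1$ and $-1$ with constant weights $W/2$, their steady-state errors are at most $1/2$. Then $\mathsf b=(1+o(1))\sqrt{Wn/48}$.

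*Proof.* It suffices to show that $\alpha\sigma=O(n^{-3})$, since then $n^2\alpha\sigma(1+g)\to0$ and Theorem 2(b) applies.

Let $\sigma>0$, and call the two agents $j$ and $l$. The equilibrium is unique by Lemma 2, so reflection symmetry gives $x_j=-x_l=:y$. The equilibrium equation is

$$
\Bigl(L+\frac{L^2}{\alpha\sigma}\Bigr)x=\frac W2(1-y)(e_j-e_l).
$$

The projection of $e_j-e_l$ onto the $\lambda_2$-eigenspace has squared norm $\frac2n|1-e^{2\pi\mathrm i\lfloor n/2\rfloor/n}|^2\ge6/n$. Since $|y|\le1/2$,

$$
\frac4W\ge\frac{4y}{W(1-y)}=(e_j-e_l)^{\mathrm T}\Bigl(L+\frac{L^2}{\alpha\sigma}\Bigr)^\dagger(e_j-e_l)\ge\frac{6/n}{\lambda_2+\lambda_2^2/(\alpha\sigma)} .
$$

As $\lambda_2\le4\pi^2/n^2$, this gives $\alpha\sigma=O(n^{-3})$. ∎

The second corollary provides an ultimate bound in place of the estimate discussed in Remark 3. It involves no derivative of an individual weight or input.

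**Corollary 2.** Consider (3), (4) on a connected undirected graph with admissible data. Suppose that $\epsilon$ is Lipschitz with constant $\dot\epsilon^*$ in the original time, and that $\Lambda\ge20\sqrt n\,W$. Then

$$
\limsup_{t\to\infty}\max_j|x_j(t)-\epsilon(t)|\le\frac{40\sqrt n\,W}\Lambda+\frac{n\dot\epsilon^*}{\alpha\phi}.
$$

*Proof.* Let $\bar x=\mathbf 1^{\mathrm T}x/n$ and $X=\limsup\|\tilde x\|$, which is finite by Lemma 2. In the time variable of (5),

$$
n\dot{\bar x}=\omega\,(\epsilon-\bar x-p^{\mathrm T}\tilde x).
$$

Scalar comparison gives

$$
\limsup|\bar x|\le1+X,\qquad \limsup|\bar x-\epsilon|\le X+\frac{n\dot\epsilon^*}{\alpha\phi}.
$$

The first bound implies $\limsup\|u\|\le W(2+2X)$. Applying (23) to each mode yields $X\le10\sqrt n\,W(1+X)/\Lambda$, and hence $X\le20\sqrt n\,W/\Lambda$. The claim follows from $|x_j-\epsilon|\le\|\tilde x\|+|\bar x-\epsilon|$. ∎

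## V. Illustrative Examples

The following two examples evaluate the theorems analytically. Both use $\phi=W=2$ and the gains $\alpha=5$, $\gamma=10$, $\sigma=0$ from the first example of [4].

For the first example, take a ring and the data constructed for Theorem 2(b). All weights lie in $[0,1]$, and at most four agents are active at a time. The separation of the inputs is of order $n^{3/4}$ agents, and their speed is of order $n^{-5/4}$ agents per unit time. If the inputs stopped anywhere, every estimate would converge to the correct value $0$. While they move, every estimate has long-run average $(1+o(1))\sqrt{n/24}$.

For the second example, take a well-connected graph. Since $V\le R/2\le1/\lambda_2$, Theorem 1 gives $\mathsf b\le(2\lambda_2)^{-1/2}$, which is bounded on any expander family. On the complete graph $V=(n-1)/n^2$, so $\mathsf b\le(2n)^{-1/2}$. With the same gains and total weight, the worst-case bias diverges on rings and tends to zero on complete graphs.

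## VI. Conclusion

Time-varying values of information can give an active-passive network an error that no time averaging removes. We bounded this bias on all connected undirected graphs and found its exact asymptotic value on rings with small leakage and $\gamma/\alpha^2=o(n)$. For a fixed graph and constant total weight, we characterized the gains that make it vanish.

Three questions remain open: the exact constant on rings when $\gamma/\alpha^2$ is not $o(n)$, the other graph families on which (10) is asymptotically attained, and the optimal dependence on $n$ in (22).
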